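# A Short Convergence Proof for a Broyden Trust Region Method for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We give a short proof of the global convergence theorem of Zeng and Fu for their Broyden trust region method. It uses a bounded level set, bounded Broyden matrices and their condition on the gradient error. One inequality shows that the inner loop ends unless the model gradient vanishes, and that the whole sequence of model gradients tends to zero. Second derivatives are not needed. If the iterates converge, the Dennis–Moré condition holds and the inverse matrices are bounded, a telescoping identity then gives superlinear convergence. The superlinear theorem of Zeng and Fu is stated without the bound on the inverses. We show that it is false in that form, even at a nonsingular root.**

*Index Terms*—**Broyden update, trust region, global convergence, superlinear convergence.**

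## I. Introduction

Let $F:R^n\to R^n$ be continuously differentiable, with Jacobian $J(x)$. We study an iteration for the system

$$F(x)=0 \tag{1.1}$$

that uses the merit function $f(x)=\frac12\|F(x)\|^2$. Vector norms are Euclidean and matrix norms are spectral. We write $F_k=F(x_k)$ and $J_k=J(x_k)$.

Broyden's method replaces $J_k$ by a matrix $B_k$, updated by

$$B_{k+1}=B_k+\frac{(y_k-B_kd_k)d_k^T}{d_k^Td_k}, \tag{1.2}$$

where $d_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. In particular, $B_{k+1}d_k=y_k$. Moré and Trangenstein [6] studied its globalization by Powell's hybrid strategy, and Li and Fukushima [3] used a derivative-free line search. Following the BFGS method of Yuan et al. [9], Zeng and Fu [10] take trial steps from

$$\min\ q_k(d)=\tfrac12\|F_k+B_kd\|^2\quad\text{subject to}\quad\|d\|\le c^p, \tag{1.3}$$

where $0<c<1$ and $p=0,1,2,\dots$ restarts at every iteration.

Their global theorem [10, Theorem 3.1] states that $B_k^TF_k=0$ for some $k$ or $\liminf\|B_k^TF_k\|=0$. Its proof uses three lemmas, followed by a contradiction argument about the last rejected steps along a subsequence. The shortest related analysis we know is that of Curtis et al. [1], for exact gradients and twice continuously differentiable objectives. They also restart the radius and obtain a full limit. Their argument passes through the Cauchy decrease, a model error bound, an inductive lower bound on the radius parameter and a decrease estimate for each successful step. Restarted radii are also discussed by Manns [5].

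We do not estimate the accepted radius at all. We fix one radius $\delta=c^p$ and observe that each iteration either rejects it or accepts a radius at least as large. Both cases bound the predicted reduction at $\delta$. The theorem follows by letting $k\to\infty$ and then $\delta\to0$. The two estimates involved are classical: a mean value bound, and comparison with a steepest descent step as in Powell [7]. We do not optimize the length of that step, a shortcut also taken at a fixed iterate in [8, Lemma 5]. The result has fewer hypotheses and a stronger conclusion than [10, Theorem 3.1].

For the rate, [10] first claims that full quasi-Newton steps are eventually accepted, and then repeats the argument of Dennis and Moré [2]. Under the hypotheses printed there, both the claim and the resulting theorem [10, Theorem 3.2] are false, as Section IV shows. We add the hypothesis that $\{B_k^{-1}\}$ is bounded, which [10] mentions only in a remark. Acceptance of the full step and the superlinear rate then follow together, by telescoping the zeros of the affine models.

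## II. The method

Let $g_k=B_k^TF_k$. For each $p\ge0$, let $d_k^p$ be a solution of (1.3), and put

$$Ared_k(d)=f(x_k)-f(x_k+d),\qquad Pred_k(d)=q_k(0)-q_k(d).$$

**Algorithm 1** ([10], with zero tolerance)

**Step 0** Fix $\rho,c\in(0,1)$, $x_0$ and $B_0$. Let $k=0$.

**Step 1** Stop if $g_k=0$.

**Step 2** Try $p=0,1,2,\dots$ in turn, and accept the first trial step with $Ared_k(d_k^p)\ge\rho\,Pred_k(d_k^p)$.

**Step 3** Let $x_{k+1}=x_k+d_k^p$, apply (1.2), increase $k$ by one and return to Step 1.

If $g_k=0$, all predicted reductions vanish and the ratio used in [10] is undefined. For nonsingular $B_k$, this happens only when $F_k=0$. If $g_k\ne0$, all predicted reductions are positive, so an accepted step lowers $f$.

## III. Convergence analysis

### A. Global convergence

**Assumption 3.1** There are constants $M,\kappa>0$ such that:

(1) The set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.

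(2) $\|B_k\|\le M$ for all $k$.

(3) $\|(J_k-B_k)^TF_k\|\le\kappa c^p$ whenever iteration $k$ tries the radius $c^p$.

These conditions follow from [10, Assumption 3.1], where the bound in (3) is $O(\|d_k^p\|)$. That assumption also requires $F$ to be twice differentiable and $\|B_k\|\ge M_0>0$. We use neither.

Let $S$ be a closed ball containing all points within distance $1$ of $\Omega$. It contains every iterate and trial point. Put

$$L=\max_{x\in S}\|J(x)\|,\qquad \omega(\delta)=\max\{\|J(x)-J(x')\|: x,x'\in S,\ \|x-x'\|\le\delta\}.$$

By uniform continuity, $\omega(\delta)\to0$ as $\delta\to0$. Let $\sigma=\min\{\rho,1-\rho\}$ and $K=\kappa+(L^2+M^2)/2$. Let $D_k=f(x_k)-f(x_{k+1})$ if iteration $k$ accepts a step, and $D_k=0$ otherwise.

**Lemma 3.1** Under Assumption 3.1, for every iteration $k$ and every $\delta\in\{1,c,c^2,\dots\}$,

$$\sigma\|g_k\|\le\frac{D_k}{\delta}+\omega(\delta)\|F_k\|+K\delta. \tag{3.1}$$

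**Proof** We may assume $g_k\ne0$. Let $\delta=c^p$, $d=d_k^p$ and $P=Pred_k(d)$. Comparison with the feasible step $-\delta g_k/\|g_k\|$ gives

$$P\ge\delta\|g_k\|-\tfrac12M^2\delta^2. \tag{3.2}$$

If a radius at least $\delta$ is accepted, then $\rho P\le D_k$, because enlarging the ball cannot lower the predicted reduction.

Otherwise $d$ is tried and rejected. With $y=F(x_k+d)-F_k$, we then have

$$\begin{aligned}(1-\rho)P&<f(x_k+d)-q_k(d)\\&\le F_k^T(y-J_kd)+F_k^T(J_k-B_k)d+\tfrac12\|y\|^2\\&\le\delta\,\omega(\delta)\|F_k\|+(\kappa+\tfrac12L^2)\delta^2.\end{aligned}$$

In either case, inserting (3.2) and dividing by $\delta$ gives (3.1). ∎

**Theorem 3.1** Under Assumption 3.1, either $B_{k_0}^TF_{k_0}=0$ for some $k_0$, or every iteration accepts a step and

$$\lim_{k\to\infty}\|B_k^TF_k\|=0.$$

**Proof** If iteration $k$ accepts no step, then $D_k=0$, and letting $\delta\to0$ in (3.1) gives $g_k=0$. If every iteration accepts a step, then $f(x_k)$ decreases to a limit, so $D_k\to0$. For each fixed $\delta=c^p$, (3.1) gives

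$$\sigma\limsup_{k\to\infty}\|g_k\|\le\omega(\delta)\|F_0\|+K\delta.$$

Now let $\delta\to0$. ∎

### B. Superlinear convergence

**Assumption 3.2** Algorithm 1 generates an infinite sequence, and:

(1) $x_k\to x^*$.

(2) The Dennis–Moré condition $\|(B_k-J(x^*))d_k\|=o(\|d_k\|)$ holds.

(3) Every $B_k$ is nonsingular, and $\|B_k^{-1}\|\le N$ for a constant $N$.

Conditions (1) and (2) are assumed in [10], and (3) is the added hypothesis. We do not need the Lipschitz continuity of $J$ assumed in [10], or the nonsingularity of $J(x^*)$ used in the proof there.

**Theorem 3.2** Under Assumptions 3.1 and 3.2, $F(x^*)=0$, $d_k=-B_k^{-1}F_k$ for all large $k$, and

$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|).$$

**Proof** By Theorem 3.1, $0<\|F_k\|\le N\|g_k\|\to0$, so $F(x^*)=0$.

Put $\tau=\sigma/(3NK)$. For large $k$, choose $\delta=c^p$ with $c\tau\|F_k\|<\delta\le\tau\|F_k\|$. Eventually $\omega(\delta)\le K\tau$, and (3.1) gives

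$$3K\tau\|F_k\|\le D_k/\delta+2K\tau\|F_k\|.$$

Thus $D_k\ge cK\tau^2\|F_k\|^2$, that is, $\|F_{k+1}\|^2\le(1-2cK\tau^2)\|F_k\|^2$. Consequently

$$\sum_{j\ge k}\|F_j\|=O(\|F_k\|). \tag{3.3}$$

Let $z_k=x_k-B_k^{-1}F_k$ be the zero of the $k$th affine model. Then $z_k\to x^*$. The equation $B_{k+1}d_k=y_k$ gives $z_{k+1}=x_k-B_{k+1}^{-1}F_k$, and therefore

$$z_{k+1}-z_k=B_{k+1}^{-1}(B_{k+1}-B_k)B_k^{-1}F_k. \tag{3.4}$$

Continuity of $J$ gives $y_k=J(x^*)d_k+o(\|d_k\|)$. Hence, by (1.2) and Assumption 3.2(2),

$$\|B_{k+1}-B_k\|=\|y_k-B_kd_k\|/\|d_k\|\to0.$$

So (3.4) is $o(\|F_k\|)$. Summing it and using (3.3), we obtain

$$\|z_k-x^*\|\le\sum_{j\ge k}\|z_{j+1}-z_j\|=o(\|F_k\|). \tag{3.5}$$

For large $k$ we have $\|z_k-x_k\|\le1$, so $z_k$ is the first trial point. Since $\|F(z_k)\|\le L\|z_k-x^*\|$, (3.5) gives

$$\frac{Ared_k(d_k^0)}{Pred_k(d_k^0)}=1-\frac{\|F(z_k)\|^2}{\|F_k\|^2}\to1.$$

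Thus $x_{k+1}=z_k$ for all large $k$. The rate follows from (3.5) and $\|F_k\|\le L\|x_k-x^*\|$. ∎

**Remark** The proof of [10, Lemma 3.4] uses the upper bound $Pred_k(d)=O(\|d\|)$ as if it were a lower bound. For the full step, however, $Pred_k(d)=\frac12\|B_kd\|^2$. Estimate (3.5) replaces that argument.

## IV. Counterexamples

Section III does not depend on this section, whose only purpose is to show that Assumption 3.2(3) cannot be omitted. Both examples satisfy every hypothesis of [10, Theorem 3.2]. The first is the classical behavior of the secant method at a double root.

**Example 4.1** Let $F(u,v)=(u^2,v)^T$, $\nu=(\sqrt5-1)/2$ and $\rho\le0.8$. Start from $x_0=(1,0)^T$ and $B_0=\operatorname{diag}(\nu^{-2},1)$. Induction using $\nu^2+\nu=1$ gives

$$x_k=(\nu^k,0)^T,\qquad B_k=\operatorname{diag}(\nu^{k-2},1).$$

Indeed, each full step has length $\nu^{k+2}<1$ and reduction ratio $1-\nu^4>0.8$. Moreover, $1\le\|B_k\|\le3$, $B_k\to J(0)$ and $\|(J_k-B_k)^TF_k\|=\nu^{3k+1}\le2\|d_k\|$. The convergence is only linear.

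The second example shows that assuming a nonsingular root does not repair the statement, even when the gradient error is zero. We prescribe the iteration first and then realize it with cutoff functions, a familiar device used for instance in [4].

**Example 4.2** Let $c=1/8$ and $\rho\in(0,1)$. There is a $C^2$ map $F:R^2\to R^2$ with bounded level sets of $f$, Lipschitz Jacobian, $F(0)=0$ and $J(0)=I$, and a run of Algorithm 1, such that:

- every $B_k$ is nonsingular, $\frac12\le\|B_k\|\le2$ and $B_k^TF_k=J_k^TF_k$;
- $x_k\to0$ and the Dennis–Moré condition holds;
- $\|x_{k+1}\|\ge0.4\|x_k\|$ for every even $k$.

**Proof** Throughout, $\Delta>0$ is sufficiently small and the constants in $O(\cdot)$ are absolute. We write $u\simeq v$ for $u=v(1+O(\Delta^2))$.

*A cycle of two steps.* Call $(G,A)$ a $\Delta$-pair if, in some orthonormal basis $e_1,e_2$,

$$G=-\ell\Delta e_1,\qquad A=\begin{pmatrix}\alpha&\beta\\a&-\Delta^{12}\end{pmatrix},\qquad(\ell-\alpha)\beta+a\Delta^{12}=0, \tag{4.1}$$

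with $|\ell-2|\le\frac14$, $|\alpha-1|\le\Delta^{7/6}$ and $\frac12\Delta^2\le-a\le2\Delta^2$. One such pair has $\ell=2$, $\alpha=1$, $a=-\Delta^2$ and $\beta=\Delta^{14}$. We pass from any $\Delta$-pair to a $\Delta^3$-pair by two Broyden updates.

Put

$$\mu=\Delta^6,\qquad\gamma=\frac{2\Delta^2}{\ell-1},\qquad\theta=-\frac\mu\gamma,\qquad t=\frac{\ell\Delta}{1+\gamma}-\Delta.$$

Then $\beta=O(\Delta^2\mu^2)$, $\theta=O(\Delta^4)$, $t\simeq(\ell-1)\Delta$ and $\Delta^3/t\simeq\gamma/2$. The two steps are $d=\Delta e_1$ and $\hat d=t(e_1+\theta e_2)$. Define

$$\hat Ae_1=(1+\gamma)e_1-\frac{t\theta}{\Delta+t}Ae_2,\qquad\hat Ae_2=Ae_2,\qquad\hat G=G+\hat Ad.$$

Thus $\hat A$ is the update (1.2) of $A$ for the step $d$ and the residuals $G,\hat G$. Direct substitution gives

$$\hat G+\hat A\hat d=0,\qquad\hat A=\operatorname{diag}(1+\gamma,-\mu^2)+O(\Delta^2\mu^2). \tag{4.2}$$

In particular, $\hat A$ is nonsingular.

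Rotate the basis through an angle $\eta\in[0,2\mu]$ to obtain $e_1',e_2'$. The $(2,2)$ entry of $\hat A$ becomes $\eta^2-\mu^2+O(\Delta^2\mu^2)$. By the intermediate value theorem, it equals $-\Delta^{36}$ for some $\eta\simeq\mu$. For this $\eta$, both off-diagonal entries are $\simeq-\mu$, and the $(1,1)$ entry is $1+\gamma+O(\mu^2)$.

For $|\ell'-2|\le\frac14$, let

$$G'=-\ell'\Delta^3e_1',\qquad A'=\hat A+G'\hat d^T/\|\hat d\|^2.$$

By (4.2), $A'$ is the update of $\hat A$ for the step $\hat d$ and the residuals $\hat G,G'$. In the new basis its second row is that of $\hat A$, so $a'\simeq-\mu=-(\Delta^3)^2$. The coordinates of $\hat d/\|\hat d\|^2$ are $\simeq1/t$ and $\simeq\theta/t$, so the first row is

$$\alpha'=1+\gamma(1-\ell'/2)+O(\Delta^4),\qquad\beta'=\mu\big(\ell'/2-1+O(\Delta^2)\big).$$

Hence

$$(\ell'-\alpha')\beta'+a'\Delta^{36}=\mu\big[(\ell'-1)(\ell'/2-1)+O(\Delta^2)\big].$$

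This continuous function of $\ell'$ vanishes at some $\ell'=2+O(\Delta^2)$. There $\alpha'-1=O(\Delta^4)$, so $|\alpha'-1|\le(\Delta^3)^{7/6}$, and $(G',A')$ is a $\Delta^3$-pair.

*The map.* Start with $\Delta$ equal to a sufficiently high power of $c$, and repeat the cycle. Let $(F_k,B_k,d_k)$ run through the triples $(G,A,d)$ for even $k$ and $(\hat G,\hat A,\hat d)$ for odd $k$. Below, $\Delta$ is the parameter of the cycle containing $k$. It is a power of $c$ and is comparable to both $\|F_k\|$ and $\|d_k\|$.

By (4.2), the vectors $(\hat A-I)d$, $(\hat A-I)\hat d$ and $\hat G+(\ell-1)\Delta e_1$ are $O(\Delta^3)$. Together with (4.1) and (4.2), this gives $\frac12\le\|B_k\|\le2$ and

$$\begin{gathered}F_{k+1}-F_k-d_k=O(\Delta^3),\\(B_k-I)d_k=O(\Delta^{13/6}),\qquad(B_k-I)^TF_k=O(\Delta^{13/6}).\end{gathered} \tag{4.3}$$

Put $x_k=-\sum_{j\ge k}d_j$. Summing the first relation gives $F_k-x_k=O(\Delta^3)$. Thus $\|x_{k+1}\|/\|x_k\|$ is $O(\Delta^2)$ for odd $k$. For even $k$ it is $\simeq(\ell-1)/\ell$, and so lies in $[0.4,0.6]$.

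Let $E_k=F_kF_k^T(B_k-I)/\|F_k\|^2$, which is $O(\Delta^{7/6})$ by (4.3). Take a smooth function $\chi$ that equals $1$ near $0$ and is supported in the ball of radius $1/5$. Define

$$F(x)=x+\sum_{k\ge0}\chi\!\left(\frac{x-x_k}{\|x_k\|}\right)\big[F_k-x_k+E_k(x-x_k)\big].$$

The summands have disjoint supports that avoid $0$. The $i$th derivative of the $k$th summand is $O(\|x_k\|^{13/6-i})$ for $i=0,1,2$, so the series converges in the $C^2$ norm. It follows that $J$ is Lipschitz, $J(0)=I$ and $\|F(x)-x\|\le\|x\|/10$ for all $x$. In particular, the level sets of $f$ are bounded.

Also $F(x_k)=F_k$ and $J_k=I+E_k$, whence $J_k^TF_k=B_k^TF_k$. The Dennis–Moré condition follows from (4.3).

*The run.* It remains to check that Algorithm 1 selects the steps $d_k$. For odd $k$, (4.2) shows that $d_k$ is the full step. Its length is less than $1$ and its reduction ratio is $1-O(\Delta^4)$, so it is accepted at $p=0$.

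For even $k$, we have $\det A=-\Delta^{12}(1+O(\Delta))$. The second coordinate of $A^{-1}G$ is $a\ell\Delta/\det A$, whose modulus exceeds $1$. Therefore every trial step lies on the boundary of its ball. A radius of at least $8\Delta$ then gives a residual of norm at least $5\Delta>\|F_k\|$, and is rejected.

The next radius is $\Delta$. By (4.1),

$$A^T(G+Ad)=-\lambda d,\qquad\lambda=\alpha(\ell-\alpha)-a^2>0,\qquad\|d\|=\Delta.$$

These are the optimality conditions of the strictly convex problem (1.3), so its solution is $d_k=d$. The predicted reduction is comparable to $\Delta^2$, while $F_{k+1}-F_k-B_kd_k=O(\Delta^{13/6})$ by (4.3). The reduction ratio is therefore $1+O(\Delta^{7/6})$, and $d_k$ is accepted. ∎

## V. Conclusions

Inequality (3.1) proves the global theorem of [10] for continuously differentiable maps, with a limit in place of the lower limit. When the iterates converge, the Dennis–Moré condition holds and the inverse Broyden matrices are bounded, the same inequality and identity (3.4) give superlinear convergence. The bound on the inverses can be neither dropped nor replaced by nonsingularity of the Jacobian at the root.
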